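# Sharp Depth Requirements for the Deep-Layer Limit of Densely Connected Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Densely connected neural networks can be studied through their deep-layer limit, which is a nonlinear integral equation. Huang, Su, Tai and Wu proved that the optimal values of the regularized learning problems converge to the optimal value of this limit. We determine how many layers the convergence takes. For the ReLU activation, the square loss and regularization weight $\lambda$, let $L_*$ be the depth from which the two values agree within $\varepsilon$ on every training set in the unit ball. For DenseNets, $\log L_*$ has exact order $\lambda^{-4/3}$ as $\lambda\to0$. For dense self-attention networks of width $n\ge3$,
$$\log\log L_*\sim 2\sqrt n\,\gamma\,\big((1-\varepsilon)/\lambda\big)^{4/3},$$
where $\gamma$ is the value of a scalar variational problem. The lower bounds hold even when the finite networks have unrestricted weights. With self-attention, two training samples already force exponential depth in the regularized problem. The convergence theorem can therefore be made quantitative and uniform in the data, but only with exponential or doubly exponential constants.

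## 1 Introduction

Depth is one of the main resources of a neural network, and dense connectivity is a successful way of using it. In a DenseNet [2], each layer reads the outputs of all earlier layers. The operation applied to these outputs may be linear, or it may be a nonlinear, non-local operation such as self-attention [3].

Very deep networks are often analyzed by treating the layer index as time [4, 5]. For residual networks, Thorpe and van Gennip [6] justified this at the level of learning problems by $\Gamma$-convergence. Huang, Su, Tai and Wu [1] did so for a dense non-local (DNL) framework, which contains DenseNets and dense self-attention networks. They proved convergence of optimal values and subsequential convergence of minimizers, without rates. They also obtained a forward error $O(L^{-1/3})$ at depth $L$ for fixed parameters. More recently, rates in depth and width have been established for the training dynamics of residual networks [7, 8].

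A rate shows when the limit becomes accurate only if its constant is known, and such constants usually come from Gronwall's inequality. For example, Marion's generalization bounds for neural ODEs [9] are exponential in the weight norm. Self-attention is not globally Lipschitz [10], and its Lipschitz constant on a ball is at most quadratic in the radius [11]. Gu et al. [12] combine growth and sensitivity estimates of this kind for residual networks. These propagated estimates are upper bounds, and they do not show that *optimal* networks ever incur such losses. Work on interpolation gives norm bounds polynomial in the sample size for ReLU networks [13], and existence without norm bounds for residual self-attention [14]. We know of no earlier result that determines how the depth needed to reach a deep-layer limit depends on the regularization weight.

In this work we determine that dependence for the learning problems of [1]. *The key point is that a continuous dense network can store labels in very small oscillations of its connection kernel at bounded cost, and spend almost all of its regularization budget on amplifying them.* A finite network can do the same only if it has enough layers to hold the labels. We obtain three results.

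- (i) For DenseNets, the required depth is $\exp(\Theta(\lambda^{-4/3}))$, already at width one.
- (ii) For dense self-attention it is doubly exponential, and we identify the leading constant, including its dependence on the width and the tolerance.
- (iii) For dense self-attention, an explicit training set with two samples requires exponential depth.

The upper bounds use the cell averages and the forward comparison of [1], together with a sharp growth estimate. The lower bounds borrow two ideas. One is the representation of a function by ReLU features weighted with its second derivative, as in [15]. The other is the use of VC dimension to obstruct approximation, as in [16]. The main new ingredient is an attention amplifier that matches the Gronwall bound to leading order in its double logarithm.

Section 2 recalls the DNL framework. Section 3 describes its limit and states our results, which are proved in Section 4. Section 5 discusses what remains open.

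## 2 The dense non-local framework and its learning problem

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm, which equals $|\cdot|$ on vectors. The coordinates of $z\in\mathbb R^n$ are $z[i]$, the standard basis is $e_1,\dots,e_n$, and $\mathbf 1=\sum_ie_i$. The activation $\phi(z)=z_+$ acts componentwise. For a depth $L$, put $\tau=1/L$ and $t_l=l\tau$.

On an input $d\in\mathbb R^n$, the DNL network of [1] computes, for $0\le l\le L$,
$$x^l=V^l\phi\Big(U^l\mathcal A(T^l;d)+a^l+\tau\sum_{k=0}^{l-1}\big[W^{l,k+1}\mathcal A(T^l;x^k)+c^{l,k+1}\big]\Big)+b^l.\tag{1}$$
Here $T=(T_1,T_2,T_3)$. The parameters $T_j,U,V,W$ are $n\times n$ matrices and $a,b,c$ are vectors. Together they form $\Theta_L$. We treat the two main instances of $\mathcal A$.

- **(D) DenseNet:** $\mathcal A(T;z)=T_3z$.
- **(A) Self-attention:** $\mathcal A(T;z)=\operatorname{softmax}\big(T_1z\,(T_2z)^\top/\sqrt n\big)\,T_3z$, with the softmax taken along rows.

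Throughout, $P$ ranges over $T_1,T_2,T_3,U,a,V,b$, and $Q$ ranges over $W,c$. With the convention $Q^{k,l}=Q^{l,k}$, the regularization term of [1] is
$$\begin{aligned}\mathcal R_L(\Theta_L)={}&\sum_P\Big(\tau\sum_{l=1}^L\|P^l\|^2+\frac1\tau\sum_{l=1}^L\|P^l-P^{l-1}\|^2\Big)\\&+\sum_Q\Big(\tau^2\sum_{l,k=1}^L\|Q^{l,k}\|^3+\frac2\tau\sum_{l=2}^L\sum_{k=1}^L\|Q^{l,k}-Q^{l-1,k}\|^3\Big).\end{aligned}\tag{2}$$

A *training set* is a finite family $\mathcal S=\{(d_m,g_m)\}_{m=1}^M$ with $|d_m|\le1$ and $g_m\in[-1,1]$. The prediction is the first output coordinate. For $\lambda>0$, the optimal value is
$$J_L(\mathcal S,\lambda)=\inf_{\Theta_L}\Big\{\frac1M\sum_{m=1}^M\big(x^L(d_m)[1]-g_m\big)^2+\lambda\mathcal R_L(\Theta_L)\Big\}.\tag{3}$$
Up to the factor $\lambda$, this is problem $(\mathcal P_L)$ of [1] with the square loss multiplied by $1/\lambda$. Small $\lambda$ is a natural regime: the experiments in [1] multiply their data loss by $10^6$.

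## 3 Deep-layer limit: the continuous problem and main results

### 3.1 The continuous-time learning problem

The limit of (1) is
$$x(t)=V(t)\phi\Big(U(t)\mathcal A(T(t);d)+a(t)+\int_0^t\big[W(t,s)\mathcal A(T(t);x(s))+c(t,s)\big]ds\Big)+b(t)\tag{4}$$
on $[0,1]$. Its parameter $\Theta$ consists of functions $P\in H^1(0,1)$ and kernels $Q\in W^{1,3}((0,1)^2)$ with $Q(t,s)=Q(s,t)$. We always take their continuous representatives. Equation (4) has a unique continuous solution, which depends continuously on the parameters in the uniform norm [1, Proposition 3]. The regularization term is
$$\mathcal R(\Theta)=\sum_P\int_0^1\big(\|P\|^2+\|P'\|^2\big)+\sum_Q\iint_{[0,1]^2}\big(\|Q\|^3+\|\partial_tQ\|^3+\|\partial_sQ\|^3\big).\tag{5}$$
We denote its summands by $\|P\|_{H^1}^2$ and $\|Q\|_{W^{1,3}}^3$.

Define $J_\infty(\mathcal S,\lambda)$ as in (3), with $x(1)$ and $\mathcal R$ in place of $x^L$ and $\mathcal R_L$. The zero parameter shows that $J_L,J_\infty\in[0,1]$. Theorem 1 of [1] gives $J_L\to J_\infty$ for fixed $\mathcal S$ and $\lambda$.

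### 3.2 Main results

**Definition 1.** For $\varepsilon\in(0,1)$, the *onset depth* $L_*(\lambda,\varepsilon)$ is the least $L_0\ge1$ such that $|J_L(\mathcal S,\lambda)-J_\infty(\mathcal S,\lambda)|\le\varepsilon$ for every $L\ge L_0$ and every training set $\mathcal S$.

The onset depth is governed by the absolute constant
$$\gamma=\sup\Big\{\int_0^1v(t)\theta(t)w(t,t)\,dt:\ \|v\|_{H^1}^2+\|\theta\|_{H^1}^2+\|w\|_{W^{1,3}}^3\le1\Big\},\tag{6}$$
where $v,\theta,w$ are scalar and $w$ is symmetric. It is finite by the Sobolev embeddings. Constant functions give $\gamma\ge\frac38\,4^{-1/3}>0.23$.

**Theorem 1** (Onset depth of the deep-layer limit). *Fix $n$ and $\varepsilon\in(0,1)$, and put $K_\lambda=((1-\varepsilon)/\lambda)^{4/3}$.*

*(i) In case (D) with $n\ge1$, there are constants $0<c_0<C_0$, depending only on $n$, such that for all sufficiently small $\lambda$,*
$$c_0K_\lambda\le\log L_*(\lambda,\varepsilon)\le C_0K_\lambda.$$

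*(ii) In case (A) with $n\ge3$,*
$$\log\log L_*(\lambda,\varepsilon)=\big(2\sqrt n\,\gamma+o(1)\big)K_\lambda\qquad\text{as }\lambda\to0.$$

*In both cases, for each small $\lambda$, a single training set satisfies $J_L>J_\infty+\varepsilon$ at every depth up to the lower bound. This remains true if the term $\lambda\mathcal R_L$ is removed from (3).*

The next statement shows how far the convergence theorem of [1] can be made quantitative.

**Corollary 2** (Best constant in a uniform rate). *For $\kappa>0$, let $C_\kappa(\lambda)=\sup_{\mathcal S,L}L^\kappa|J_L-J_\infty|$. If $\kappa\le1/3$, then as $\lambda\to0$,*
$$\log C_\kappa(\lambda)\asymp\lambda^{-4/3}\ \text{ in case (D)},\qquad\log\log C_\kappa(\lambda)\sim2\sqrt n\,\gamma\,\lambda^{-4/3}\ \text{ in case (A), }n\ge3.$$
*The lower bounds hold for every $\kappa>0$.*

The training sets behind Theorem 1 are large. With attention, a small one already causes a long delay.

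**Theorem 3** (Two samples). *In case (A), fix $n\ge3$, $\varepsilon\in(0,1)$ and $0<\mu<2\sqrt n\,\gamma$. For every sufficiently small $\lambda$ there is $\delta\in(0,1)$ such that $\mathcal S=\{(\delta e_2,1),(-\delta e_2,-1)\}$ satisfies*
$$J_L(\mathcal S,\lambda)>J_\infty(\mathcal S,\lambda)+\varepsilon\qquad\text{for all }2\le L\le\exp(\mu K_\lambda).$$

**Remark 1.** The exponent $\frac43=\frac12+\frac12+\frac13$ comes from the powers with which (5) penalizes $V$, $T_3$ and $W$. The factor $\sqrt n$ is the gain obtained when all positions attend to the same position. The factor $2$ reflects the quadratic growth of the Lipschitz constant of attention.

## 4 Proof details

We prove the upper bounds first, then construct the hard training sets. The letter $C$ denotes constants that depend only on $n$. A regularization budget is denoted by $\rho\ge1$, and $K=\rho^{4/3}$.

**Definition 2.** For $L\ge2$, we call $\Theta_L$ a *discretization* of $\Theta$ if $P^l=P(t_l)$ for all $P$ and $l$, and each $Q^{l,k}$ lies in the closed convex hull of $Q([t_{l-1},t_l]\times[t_{k-1},t_k])$.

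**Lemma 4** (Transfer of the regularization terms). *Let $L\ge2$.*

*(i) Every $\Theta$ has a discretization with $\mathcal R_L(\Theta_L)\le(1+6\tau)\mathcal R(\Theta)$.*

*(ii) Every $\Theta_L$ is a discretization of some $\Theta$ with $\mathcal R(\Theta)\le(1+6\tau)\mathcal R_L(\Theta_L)$.*

*Proof.* For $P\in H^1$, let $\bar P$ equal $P(t_l)$ on $(t_{l-1},t_l]$. The Cauchy–Schwarz inequality on each cell gives
$$\|P-\bar P\|_{L^2}\le\tau\|P'\|_{L^2},\qquad\frac1\tau\sum_l\|P(t_l)-P(t_{l-1})\|^2\le\|P'\|_{L^2}^2.$$
The second inequality is an equality for the piecewise linear interpolant, which we use in (ii). Since $(y+\tau z)^2+z^2\le(1+2\tau)(y^2+z^2)$, both assertions hold for the one-variable terms.

For the kernels in (i), let $Q^{l,k}$ be the cell averages, as in [1, Lemma 12]. Jensen's inequality gives $\tau^2\sum\|Q^{l,k}\|^3\le\iint\|Q\|^3$ and
$$\frac1\tau\sum_{l\ge2,\,k}\|Q^{l,k}-Q^{l-1,k}\|^3\le\frac1{\tau^3}\int_0^1\!\!\int_\tau^1\|Q(t,s)-Q(t-\tau,s)\|^3\,dt\,ds\le\iint\|\partial_tQ\|^3.$$
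By symmetry, the last integral equals $\iint\|\partial_sQ\|^3$.

For the kernels in (ii), place $Q^{l,k}$ at $\big(\frac{l-1}{L-1},\frac{k-1}{L-1}\big)$, which lies in the required cell. Interpolate bilinearly on this grid of mesh $\tilde\tau=1/(L-1)$. On each square, $Q$ is a convex combination of four nodal values, with weights of mean $1/4$. Likewise, $\partial_tQ$ is a convex combination of two difference quotients, with weights of mean $1/2$. Hence
$$\iint\|Q\|^3\le\tilde\tau^2\sum_{l,k}\|Q^{l,k}\|^3,\qquad\iint\|\partial_tQ\|^3\le\frac1{\tilde\tau}\sum_{l\ge2,\,k}\|Q^{l,k}-Q^{l-1,k}\|^3.$$
The interpolant is symmetric and $1\le(\tilde\tau/\tau)^2\le1+6\tau$, which proves (ii). ∎

The ordinary Gronwall inequality would lose the constant $\gamma$. The following version of the classical exponential-weight argument shows that only the diagonal of a large kernel matters.

**Lemma 5** (Volterra inequalities with a large kernel). *Let $H\ge1$, $\eta\in(0,1)$ and $[s_0,s_1]\subset[0,1]$. Let $G$ be continuous on $\{s_0\le s\le t\le s_1\}$, with*
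$$H^{-1}\le G\le H,\qquad|G(t,s)-G(s,s)|\le H(t-s)^{1/3}.$$
*Put $\Phi(t)=\int_{s_0}^tG(s,s)\,ds$. For $K\ge K_0(H,\eta)$, $u_0>0$ and bounded measurable $u\ge0$, the following hold on $[s_0,s_1]$.*

*(i) If $u(t)\le u_0+K\int_{s_0}^tG(t,s)u(s)\,ds$ for all $t$, then $u\le4\eta^{-1}u_0\,e^{(1+\eta)K\Phi}$.*

*(ii) If $u(t)\ge u_0+K\int_{s_0}^tG(t,s)u(s)\,ds$ for all $t$, then $u\ge(1-\eta)u_0\,e^{(1-\eta)K\Phi}$.*

*Proof.* Let $r=1\pm\eta$ and $\psi=e^{rK\Phi}$. Then $K\int_{s_0}^tG(s,s)\psi(s)\,ds=(\psi(t)-1)/r$, and $\psi(s)\le\psi(t)e^{-rK(t-s)/H}$ for $s\le t$. Therefore
$$\Big|K\int_{s_0}^tG(t,s)\psi(s)\,ds-\frac{\psi(t)-1}r\Big|\le\psi(t)\,HK\int_0^\infty y^{1/3}e^{-rKy/H}dy\le\frac\eta4\psi(t)$$
for large $K$, because the last integral is $O(K^{-4/3})$.

For $r=1+\eta$, this gives $K\int G\psi\le(1-\eta/4)\psi$. Thus $\sup(u/\psi)\le u_0+(1-\eta/4)\sup(u/\psi)$, which is (i).

For $r=1-\eta$, it gives $\psi\le1/r+K\int G\psi$. Then $z=(ru_0\psi-u)_+$ satisfies $z(t)\le KH\int_{s_0}^tz$. So $z=0$, which is (ii). ∎

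Suppose now that $\mathcal R(\Theta)\le\rho$. By the Sobolev–Morrey embeddings,
$$\rho^{-1/2}P\text{ and }\rho^{-1/3}Q\text{ are bounded by }C\text{ and are }\tfrac13\text{-Hölder with constant }C.\tag{7}$$
Put $I_l=[t_l,t_{l+1})$ for $l<L$, and $I_L=\{1\}$. For $t\in I_l$, $s\in I_k$ and $k<l$, every discretization of $\Theta$ satisfies
$$\|P^l-P(t)\|\le C\rho^{1/2}\tau^{1/3},\qquad\|Q^{l,k+1}-Q(t,s)\|\le C\rho^{1/3}\tau^{1/3}.\tag{8}$$
The first estimate also holds for $l=0$.

In case (A), each coordinate of $\mathcal A(T;z)$ is an average of the coordinates of $T_3z$. Thus $|\mathcal A(T;z)|\le\nu\|T_3\||z|$, with $\nu=1$ in case (D) and $\nu=\sqrt n$ in case (A).

**Lemma 6** (Sharp bound for the states). *Let $\mathcal R(\Theta)\le\rho$, let $\Theta_L$ be a discretization of $\Theta$, and let $|d|\le1$. Then all $|x(t)|$ and $|x^l|$ are at most $e^{CK}$. For each $\eta>0$, they are at most $e^{(\nu\gamma+\eta)K}$ once $\rho$ and $L$ exceed thresholds depending only on $n$ and $\eta$.*

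*Proof.* Put $v=\rho^{-1/2}\|V\|$, $\theta=\rho^{-1/2}\|T_3\|$ and $w=\rho^{-1/3}\|W\|$. A norm is $1$-Lipschitz with respect to itself, so this triple is admissible in (6).

Let $u$ be either $|x(\cdot)|$ or the step function equal to $|x^l|$ on $I_l$. By (7) and (8),
$$u(t)\le C\rho^{3/2}+K\int_0^t\big(\nu\,v(t)\theta(t)w(t,s)+C\tau^{1/3}\big)u(s)\,ds.$$
Gronwall's inequality gives the first assertion.

For the second, take $\eta'\in(0,1)$ and $L$ so large that $C\tau^{1/3}\le\eta'$. By (7), Lemma 5(i) applies to $G=\nu v\theta w+\eta'$, with $H$ depending only on $n$ and $\eta'$. Since $\Phi(1)\le\nu\gamma+\eta'$, we obtain
$$u\le\frac{C\rho^{3/2}}{\eta'}\exp\big((1+\eta')(\nu\gamma+\eta')K\big).$$
Choose $\eta'$ small and then $\rho$ large. ∎

We also need the Lipschitz constants of $\mathcal A$. Suppose $\|T_j\|,\|\tilde T_j\|\le C\rho^{1/2}$ and $|z|,|\tilde z|\le B$, where $B\ge1$. Then
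$$|\mathcal A(T;z)-\mathcal A(\tilde T;\tilde z)|\le C\rho B^3\max_j\|T_j-\tilde T_j\|+\Lambda|z-\tilde z|,\qquad\Lambda=\begin{cases}C\rho^{1/2}&\text{in (D)},\\C\rho^{3/2}B^2&\text{in (A)}.\end{cases}\tag{9}$$
Indeed, each $T_jz$ has size at most $C\rho^{1/2}B$ and changes by at most $D=B\max_j\|T_j-\tilde T_j\|+C\rho^{1/2}|z-\tilde z|$. This settles case (D). In case (A), the logits change by at most $C\rho^{1/2}BD$ and the softmax is Lipschitz, so the output changes by at most $C\rho B^2D$.

**Proposition 7** (Upper bound for the gap). *Let $\eta>0$, $\rho\ge\rho_0(n,\eta)$, $0<\lambda\le1/\rho$ and $L\ge1$. If $\min(J_L,J_\infty)<\lambda\rho$, then*
$$|J_L-J_\infty|\le E(\rho)L^{-1/3},\qquad E(\rho)=\begin{cases}\exp(CK)&\text{in (D)},\\\exp\exp\big((2\sqrt n\,\gamma+\eta)K\big)&\text{in (A)}.\end{cases}$$

*Proof.* Fix a small $\eta'\in(0,1)$. The gap is at most $1$ and $E(\rho)\to\infty$. We may therefore assume that $L$ exceeds any given threshold depending on $n$ and $\eta'$, and in particular that $6\tau\le\eta'$.

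In the problem with the smaller optimal value, take a parameter whose objective is below $\lambda\rho$ and arbitrarily close to the infimum. Its regularization term is below $\rho$. Lemma 4 gives a parameter for the other problem whose weighted penalty is larger by at most $6\tau\lambda\rho\le6\tau$.

In either case we have a continuous parameter with $\mathcal R(\Theta)\le(1+\eta')\rho$ and a discretization of it. By Lemma 6, all their states are bounded by
$$B=\exp\big((\nu\gamma+\eta')(1+\eta')^{4/3}K\big).$$

Let $\Delta_l=\sup_{t\in I_l}|x(t)-x^l|$. Subtract (1) from (4), and split the integral over $I_0,\dots,I_{l-1}$ and $[t_l,t]$. The argument of $\phi$ has size at most $C\rho B$, and the last interval contributes at most $C\rho B\tau$ to it. By (7)–(9), the parameter differences contribute at most $C\rho^{5/2}B^3\tau^{1/3}$ to $\Delta_l$. Since $\|V^l\|\|W^{l,k+1}\|\le C\rho^{5/6}$, we get
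$$\Delta_l\le C\rho^{5/2}B^3\tau^{1/3}+C\rho^{5/6}\Lambda\,\tau\sum_{k<l}\Delta_k.$$
The losses on one sample differ by at most $2(B+1)\Delta_L$. The discrete Gronwall inequality now yields
$$|J_L-J_\infty|\le6\tau+C\rho^{5/2}B^4\exp\big(C\rho^{5/6}\Lambda\big)\tau^{1/3}.$$
In case (D), $\rho^{5/6}\Lambda=CK$. In case (A), the double logarithm of the coefficient of $\tau^{1/3}$ is $2\log B+O(\log2\rho)$. Taking $\eta'$ small and $\rho$ large completes the proof. ∎

We turn to the lower bounds. For $0<\delta\le1$, call a training set *$\delta$-separated along $e_i$* if $d_m=r_me_i$ and $|r_m-r_{m'}|\ge\delta$ for $m\ne m'$.

Given $0<h\le1/4$, put $\xi(r)=h(2+r)/4$, which lies in $[h/4,3h/4]$ for $|r|\le1$. We use two continuous cutoff functions, each linear on its transition interval:
$$\alpha(t)=\begin{cases}1,&t\le h,\\0,&t\ge2h,\end{cases}\qquad\beta(t)=\begin{cases}0,&t\le1-2h,\\1,&t\ge1-h.\end{cases}$$
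Kernels will be specified for $s\le t$ and extended by symmetry. This extension preserves Lipschitz constants.

**Lemma 8** (Storing small numbers). *Let $r_1,\dots,r_M\in[-1,1]$ be $\delta$-separated, and let $|\sigma_m|\le\delta^3$. There is a smooth $\omega$, supported in $(0,h)$, with $|\omega|+|\omega'|\le Ch^{-3}$ and*
$$\int_0^h\omega(s)\,(\xi(r_m)-s)_+\,ds=\sigma_m\qquad(1\le m\le M).$$

*Proof.* Fix $\chi\in C_c^\infty((-1,1))$ with $\chi(0)=1$, and let
$$f(s)=\sum_m\sigma_m\,\chi\Big(\frac{8(s-\xi(r_m))}{h\delta}\Big).$$
The summands have disjoint supports in $(0,h)$, so $|f''|+|f'''|\le Ch^{-3}$. Take $\omega=f''$. By Taylor's formula, the integral equals $f(\xi(r_m))=\sigma_m$. ∎

**Proposition 9** (Interpolation by a continuous DenseNet). *In case (D), there is $c_1>0$ with the following property for all large $\rho$. If $\log(1/\delta)\le c_1K$, then every training set that is $\delta$-separated along $e_1$ is fitted exactly by some $\Theta$ with $\mathcal R(\Theta)\le\rho$.*

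*Proof.* After rescaling $\rho$ by a constant, it suffices to obtain $\mathcal R(\Theta)\le C\rho$ when $\delta^3\ge e^{-K/4}$. Take $h=1/4$ and $\sigma_m=g_m\exp(-K\int_0^1\beta^2)$. Then $|\sigma_m|\le\delta^3$, so Lemma 8 provides $\omega$.

All matrices below are multiples of $e_1e_1^\top$ and all vectors are multiples of $e_1$, so we write them as scalars. Set $T_1=T_2=0$, $c=0$, $V=T_3=\rho^{1/2}$, $b=-\beta$, and
$$U=\frac{h\alpha}{4\rho},\qquad a(t)=\frac{\alpha(t)(h/2-t)+\beta(t)}{\rho^{1/2}},\qquad W(t,s)=\beta(t)\Big(\frac{\omega(s)}\rho+\rho^{1/3}\beta(s)\Big).$$
Then $\mathcal R(\Theta)\le C\rho$. For the input $r_me_1$, write $\xi=\xi(r_m)$. Equation (4) becomes
$$x(t)=\phi\Big(\alpha(t)(\xi-t)+\beta(t)\Big[1+\int_0^t\big(\omega(s)+K\beta(s)\big)x(s)\,ds\Big]\Big)-\beta(t).$$

We claim that its solution is $x(t)=(\xi-t)_++\beta(t)Y(t)$, where $Y(t)=\sigma_m\exp(K\int_0^t\beta^2)$. For $t\le1/2$ this holds because $\beta(t)=0$ and $\xi<h$. For $t\ge1/2$ we have $\alpha(t)=0$, and the square bracket equals $1+Y(t)$. This is nonnegative because $|Y|\le1$, so the claim follows. In particular, $x(1)=g_m$. ∎

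The next construction is the main step. One coordinate produces ReLU features. A second grows at almost the maximal rate allowed by Lemma 6. It then serves as both key and value for a third coordinate, which is amplified at a rate proportional to the *square* of the second.

**Proposition 10** (Interpolation by continuous dense attention). *In case (A), let $n\ge3$ and $0<\mu<2\sqrt n\,\gamma$. The following holds for all $\rho\ge\rho_0(n,\mu)$. If $\log(1/\delta)\le e^{\mu K}$, then every training set that is $\delta$-separated along $e_2$ is fitted exactly by some $\Theta$ with $\mathcal R(\Theta)\le\rho$.*

*Proof.* **Step 1: the parameters.** Choose $\eta\in(0,1)$ with $2(1-\eta)^3\sqrt n\,\gamma>\mu$. There are strictly positive Lipschitz functions $v,\theta,w$, with $w$ symmetric, and $h\in(0,1/8)$ such that
$$\|v\|_{H^1}^2+\|\theta\|_{H^1}^2+\|w\|_{W^{1,3}}^3<1,\qquad\int_{2h}^{1-4h}v(t)\theta(t)w(t,t)\,dt\ge(1-\eta)\gamma.\tag{10}$$
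To find them, shrink a near-maximizer of (6) slightly and approximate it by smooth functions, keeping $w$ symmetric. Then take absolute values, add small positive constants, and choose $h$ small. These choices are independent of $\rho$ and of the data. Implicit constants in this proof may depend on them.

Let $\zeta(t)=\beta(t+h)$. Thus $\zeta=0$ on $[0,1-3h]$, and $\zeta=1$ wherever $\beta>0$. Let $C_1=\sqrt n\max w$. Let $\omega$ be a function with the support and bounds in Lemma 8, to be chosen in Step 5. Set $c=0$ and
$$\begin{aligned}
T_1(t)&=(1-\zeta(t))\,\mathbf 1e_n^\top+\zeta(t)\,e_1e_1^\top,\qquad T_2=\sqrt n\,e_1e_n^\top,\\
T_3(t)&=\rho^{1/2}\theta(t)\,e_1e_n^\top+\mathbf 1e_2^\top,\qquad U=\tfrac h4\,e_2e_2^\top,\\
V(t)&=\rho^{1/2}v(t)\,e_ne_n^\top+e_1e_1^\top+e_2e_2^\top,\qquad b(t)=-\beta(t)e_1,\\
a(t)&=\beta(t)e_1+(h/2-t)e_2+\big(1-(1+C_1\rho^{1/3})\alpha(t)\big)e_n,\\
W(t,s)&=\rho^{1/3}w(t,s)\frac{e_n\mathbf 1^\top}{\sqrt n}+\beta(t)\,e_1\Big(\omega(s)e_2+\frac{\beta(s)}{\rho^{1/2}\theta(t)}(e_1-e_2)\Big)^{\!\top}.
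\end{aligned}$$
The matrices $e_1e_n^\top$, $e_ne_n^\top$ and $e_n\mathbf 1^\top/\sqrt n$ in the leading terms of $T_3$, $V$ and $W$ have spectral norm one. We have $\|a\|_{H^1}=O(\rho^{1/3})$, and all other terms have Sobolev norms $O(1)$. By the triangle inequality and (10),
$$\mathcal R(\Theta)\le\rho\big(\|v\|_{H^1}^2+\|\theta\|_{H^1}^2+\|w\|_{W^{1,3}}^3\big)+O(\rho^{2/3})\le\rho$$
for large $\rho$.

**Step 2: the attention map.** Put $p(u)=e^u/(e^u+n-1)$. Only the first key can be nonzero, so
$$\mathcal A(T(t);z)[i]=z[2]+\rho^{1/2}\theta(t)\,z[n]\;p\big((T_1(t)z)[i]\,z[n]\big).\tag{11}$$
Fix an input $d=re_2$ with $|r|\le1$, and write $\xi=\xi(r)$. Since $d[n]=0$, we have $\mathcal A(T(t);d)=r\mathbf 1$. The second row of $W$ vanishes, so $x(t)[2]=(\xi-t)_+$.

Write $y(t)=x(t)[1]$ and $X(t)=x(t)[n]\ge0$. The queries used at time $t$ for the state at time $s$ are
$$q_i(t,s)=(1-\zeta(t))X(s)+\zeta(t)\,y(s)\,e_1[i].$$

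**Step 3: growth of $X$.** By (11),
$$\begin{aligned}X(t)=\rho^{1/2}v(t)\,\phi\Big(&a(t)[n]+\rho^{1/3}\sqrt n\int_0^tw(t,s)(\xi-s)_+\,ds\\&+\frac{\rho^{5/6}\theta(t)}{\sqrt n}\int_0^tw(t,s)X(s)\sum_{i=1}^np\big(q_i(t,s)X(s)\big)\,ds\Big).\end{aligned}\tag{12}$$
On $[0,h]$ we have $a(t)[n]=-C_1\rho^{1/3}$, so the first two terms inside $\phi$ have a nonpositive sum. There $X(t)\le O(K)\int_0^tX$, which forces $X=0$ on $[0,h]$.

For $t\ge2h$ we have $a(t)[n]=1$, and all terms are nonnegative. Hence
$$X(t)\ge\rho^{1/2}v(t)+\frac{Kv(t)\theta(t)}{\sqrt n}\int_{2h}^tw(t,s)X(s)\sum_{i=1}^np\big(q_i(t,s)X(s)\big)\,ds.\tag{13}$$
In particular, $X\ge\rho^{1/2}\min v$ on $[2h,1]$. For large $\rho$ we therefore have $\rho^{1/2}v\ge1$ and $p(X^2)\ge1-\eta$ on this interval.

If $t\le1-3h$, every query equals $X(s)$. So (13) gives
$$X(t)\ge1+K\int_{2h}^t(1-\eta)\sqrt n\,v(t)\theta(t)w(t,s)\,X(s)\,ds\qquad(2h\le t\le1-3h).$$
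By Lemma 5(ii) and (10), for large $\rho$,
$$X(t)\ge X_*:=(1-\eta)\exp\big((1-\eta)^3\sqrt n\,\gamma K\big)\tag{14}$$
on $[1-4h,1-3h]$.

For $t\ge1-3h$, keep only $i=2$ and $s\in[1-4h,1-3h]$ in (13). Since $q_2\ge0$, we have $p(q_2X)\ge1/n$. Thus $X(t)$ is at least a fixed positive multiple of $KX_*$. For large $\rho$, (14) therefore holds on all of $[1-4h,1]$. Nothing in this step used any property of $y$.

**Step 4: amplification of $y$.** If $\beta(t)>0$, then $q_1(t,s)=y(s)$ and $q_2(t,s)=0$. Moreover, $X=0$ on the support of $\omega$. By (11), the first coordinate of (4) is
$$y=\phi\big(\beta(1+Y)\big)-\beta=\beta\max(Y,-1),$$
where
$$Y(t)=\sigma+\int_0^t\beta(s)X(s)\Big(p\big(y(s)X(s)\big)-\frac1n\Big)ds,\qquad\sigma=\int_0^h\omega(s)(\xi-s)_+\,ds.\tag{15}$$

The function $\omega$ enters (12) and (15) only through $\sigma$. The same system arises from (4) if we take $\omega=0$ and $a(t)[1]=(1+\sigma)\beta(t)$. By uniqueness and continuous dependence, $y(1)=F_r(\sigma)$ for a continuous function $F_r:\mathbb R\to\mathbb R$ that does not depend on $\omega$. The bound (14) holds for every $\sigma$.

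There is $c_2>0$, depending only on $n$, such that $p(u)-1/n$ has the sign of $u$ and modulus at least $c_2\min(|u|,1)$. Thus $YY'\ge0$. It follows that $|Y|$ is nondecreasing and that $Y$ keeps the sign of any $\sigma\ne0$.

Put $\sigma_*=\exp(-c_2hX_*^2/2)$ and let $|\sigma|=\sigma_*$. We claim that $|Y(1)|\ge1$ for large $\rho$. Otherwise $|Y|<1$ throughout, so on $[1-h,1]$ we have $y=Y$ and
$$|Y|'\ge c_2X_*\min(X_*|Y|,1).$$
If $|Y(1-h/2)|\le1/X_*$, integration over $[1-h,1-h/2]$ gives $|Y(1-h/2)|\ge\sigma_*e^{c_2hX_*^2/2}=1$. If $|Y(1-h/2)|>1/X_*$, integration over $[1-h/2,1]$ gives $|Y(1)|\ge c_2hX_*/2\ge1$. Both cases contradict $|Y|<1$. Consequently,
$$F_r(-\sigma_*)=-1,\qquad F_r(\sigma_*)\ge1\qquad(|r|\le1).$$

**Step 5: fitting the labels.** By the intermediate value theorem, there are $\sigma_m\in[-\sigma_*,\sigma_*]$ with $F_{r_m}(\sigma_m)=g_m$. By (14) and the choice of $\eta$, for large $\rho$,
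$$3\log(1/\delta)\le3e^{\mu K}\le c_2hX_*^2/2.$$
Hence $\sigma_*\le\delta^3$. Lemma 8 gives one function $\omega$ that produces all the $\sigma_m$ simultaneously, and the resulting network fits every sample. ∎

It remains to choose labels that finite networks cannot fit.

**Lemma 11** (Hard labels). *Let $\eta\in(0,1)$ and $M\ge M_0(n,\eta)$. In either case (D) or (A), for any inputs $d_1,\dots,d_M$ there are labels $g_m\in\{-1,1\}$ such that*
$$\frac1M\sum_{m=1}^M\big(x^L(d_m)[1]-g_m\big)^2\ge1-\eta$$
*for every $L\le M^{1/10}$ and every $\Theta_L$.*

*Proof.* The binary function of $(d,z)$ that tests whether $x^L(d)[1]\ge z$ has at most $CL^2$ real parameters. By (1), it is evaluated with at most $CL^2$ arithmetic operations, exponentials and comparisons. By Theorem 12 in the Appendix, this class has VC dimension at most $CL^8\le CM^{4/5}$.

Fix a finite grid $\mathcal G\subset[-1,1]$ that contains $\pm1$ and has mesh at most $\eta/4$. For a given network, let $u_m$ be its prediction at $d_m$, clipped to $[-1,1]$. Let $\hat u_m$ be $u_m$ rounded down to $\mathcal G$.

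The vector $\hat u$ is determined by the binary tests at the $M|\mathcal G|$ points $(d_m,z)$ with $z\in\mathcal G$. By Sauer's lemma, all networks of all depths $L\le M^{1/10}$ together produce at most $\exp(O(M^{4/5}\log M))$ vectors $\hat u$.

Choose the $g_m$ to be independent uniform signs. For a fixed $\hat u$, Hoeffding's inequality gives
$$\mathbb P\Big(\frac1M\sum_mg_m\hat u_m>\frac\eta4\Big)\le e^{-M\eta^2/32}.$$
For large $M$, a union bound yields labels for which none of these events occurs. Then $\frac1M\sum_mg_mu_m\le\eta/2$ for every network. Clipping does not increase the loss, and $(u_m-g_m)^2\ge1-2g_mu_m$. This proves the lemma. ∎

We can now prove the main results.

*Proof of Theorem 1.* For the upper bounds, put $\rho=(1-\varepsilon)/\lambda$, so that $K=K_\lambda$. If $\min(J_L,J_\infty)\ge1-\varepsilon$, the gap is at most $\varepsilon$, because both values are at most $1$. Otherwise Proposition 7 applies. Hence
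$$L_*(\lambda,\varepsilon)\le\big\lceil(E(\rho)/\varepsilon)^3\big\rceil.$$
Since $\eta$ in Proposition 7 is arbitrary, both upper bounds follow.

For the lower bounds, let $0<\eta\le(1-\varepsilon)/4$ and $\rho=(1-\varepsilon-2\eta)/\lambda$. In case (A), also fix $0<\mu<2\sqrt n\,\gamma$. Set
$$M=\big\lfloor\exp(c_1\rho^{4/3})\big\rfloor\ \text{ in (D)},\qquad M=\big\lfloor\exp\exp(\mu\rho^{4/3})\big\rfloor\ \text{ in (A)}.$$
Take $d_m=(m/M)e_1$ in case (D) and $d_m=(m/M)e_2$ in case (A), with the labels of Lemma 11. This training set is $(1/M)$-separated. For small $\lambda$, Proposition 9 or Proposition 10 gives
$$J_\infty\le\lambda\rho=1-\varepsilon-2\eta.$$
On the other hand, the data loss alone gives $J_L\ge1-\eta$ for all $L\le M^{1/10}$. At all these depths $J_L-J_\infty\ge\varepsilon+\eta$, with or without the discrete penalty. Therefore $L_*(\lambda,\varepsilon)>M^{1/10}$.

In case (D), take $\eta=(1-\varepsilon)/4$. In case (A), let first $\lambda\to0$, and then $\eta\downarrow0$ and $\mu\uparrow2\sqrt n\,\gamma$. ∎

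*Proof of Corollary 2.* If $\min(J_L,J_\infty)=1$, the gap is zero. Otherwise Proposition 7 applies with $\rho=1/\lambda$, which gives the upper bounds. By the minimality of $L_*$,
$$C_\kappa(\lambda)\ge\varepsilon\,\big(L_*(\lambda,\varepsilon)-1\big)^\kappa.$$
Apply Theorem 1, with $\varepsilon=1/2$ in case (D) and with arbitrarily small fixed $\varepsilon$ in case (A). ∎

*Proof of Theorem 3.* Choose $\mu'\in(\mu,2\sqrt n\,\gamma)$ and $0<\eta\le(1-\varepsilon)/4$ such that
$$\mu'(1-\varepsilon-2\eta)^{4/3}>\mu(1-\varepsilon)^{4/3}.\tag{16}$$
Put $\rho=(1-\varepsilon-2\eta)/\lambda$ and $\delta=\exp(-\exp(\mu'\rho^{4/3}))$. Proposition 10 gives $J_\infty\le1-\varepsilon-2\eta$ for small $\lambda$. It suffices to show that $J_L\ge1-\eta$, so we need only consider parameters with $\lambda\mathcal R_L(\Theta_L)\le1$.

By Lemma 4(ii), such a parameter is a discretization of some $\Theta$ with $\mathcal R(\Theta)\le4/\lambda$. By Lemma 6, its states are at most $\exp(C\lambda^{-4/3})$. Let $\Delta_l=|x^l(\delta e_2)-x^l(-\delta e_2)|$. Then (7) and (9) give
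$$\Delta_l\le D\Big(\delta+\tau\sum_{k<l}\Delta_k\Big),\qquad D=\exp(C\lambda^{-4/3}).$$
Thus $\Delta_L\le\delta(1+D)^{L+1}$. For $2\le L\le\exp(\mu K_\lambda)$, this implies
$$\Delta_L\le\exp\Big(C\lambda^{-4/3}e^{\mu K_\lambda}-e^{\mu'\rho^{4/3}}\Big),$$
which tends to zero as $\lambda\to0$ by (16). If $u_\pm$ are the predictions at $\pm\delta e_2$, the data loss satisfies
$$\tfrac12\big((u_+-1)^2+(u_-+1)^2\big)\ge1-(u_+-u_-)\ge1-\Delta_L.$$
This is at least $1-\eta$ for small $\lambda$. ∎

## 5 Conclusion

The optimal values of densely connected networks converge to their deep-layer limit uniformly over bounded training sets. The depth needed for a fixed accuracy is exponential in $\lambda^{-4/3}$ for DenseNets and doubly exponential for self-attention, with leading constant $2\sqrt n\,\gamma(1-\varepsilon)^{4/3}$ in the second case.

A better quadrature rule cannot remove this delay. Apart from the exponent $1/10$, Lemma 11 uses only that a network has polynomially many parameters and is evaluated by polynomially many of the operations in Theorem 12.

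These are worst-case statements for the ReLU activation and attention without layer normalization, and they are compatible with the fast convergence observed on image data in [1]. We leave open the leading constant for DenseNets, and whether the exponential bound of Theorem 3 is optimal when the number of samples is fixed.

## Appendix A VC dimension

The VC dimension of a class of $\{0,1\}$-valued functions is the largest size of a set on which the class realizes every binary pattern. Sauer's lemma states that a class of VC dimension $D$ realizes at most $(N+1)^D$ patterns on $N$ points [17, Chapter 3]. The following bound rests on work of Karpinski and Macintyre [18].

**Theorem 12** [17, Theorem 8.14]. *Let $f:\mathbb R^p\times\mathbb R^q\to\{0,1\}$ be computed by an algorithm with at most $N$ steps. Suppose each step is an arithmetic operation $+,-,\times,/$ on real numbers, an evaluation of the exponential function, a jump conditioned on a comparison of real numbers, or the output of $0$ or $1$. Then $\{f(\vartheta,\cdot):\vartheta\in\mathbb R^p\}$ has VC dimension at most $N^2p\,(p+19\log_2(9p))$.*
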